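# Extended cores and the uniqueness of generic PARALIND decompositions without full column rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A PARALIND model is a three-way Candecomp/Parafac model whose loading vectors obey prescribed linear dependencies. Equivalently, it is a Tucker3 model with a fixed $R_1\times R_2\times R_3$ core. We determine its solution set for generic component matrices that may have far fewer rows than columns, allowing arbitrary dependencies in all three modes. Suppose the necessary rank condition of Stegeman and de Almeida holds when the component matrices have $s_1,s_2,s_3$ rows, and let $D=\sum s_iR_i$. We prove that the core can be extended by at most $\sqrt D$ slices per mode so that, once each matrix has $4\sqrt D+4$ further rows, all alternative solutions are given by symmetries of the extended core. The extension cannot be omitted. For extensions that inherit the rank condition, as ours does, the order $\sqrt D$ of the number of further rows cannot be lowered. For smaller cubic arrays satisfying the rank condition, we give a counting condition that is necessary for uniqueness up to core symmetries, and sufficient after the array is enlarged by a logarithmic factor.

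**Keywords:** PARALIND, CONFAC, Tucker3, tensor decomposition, generic uniqueness, symmetry group.

**AMS subject classifications:** 15A69, 14N07, 62H25

## 1 Introduction

The Candecomp/Parafac (CP) decomposition writes a three-way array as a sum of outer products of vectors. Bro, Harshman, Sidiropoulos and Lundy [5] proposed a version, called PARALIND, in which these vectors satisfy known linear relations. Its structural part is

$$\underline{\mathbf X}=\sum_{r=1}^R(\mathbf A\boldsymbol\psi_r)\circ(\mathbf B\boldsymbol\phi_r)\circ(\mathbf C\boldsymbol\omega_r).\tag{1.1}$$

The component matrices $\mathbf A$ ($I\times R_1$), $\mathbf B$ ($J\times R_2$) and $\mathbf C$ ($K\times R_3$) are unknown. The vectors $\boldsymbol\psi_r,\boldsymbol\phi_r,\boldsymbol\omega_r$ are the columns of given constraint matrices $\boldsymbol\Psi,\boldsymbol\Phi,\boldsymbol\Omega$. When these columns are unit vectors, (1.1) is the CONFAC model of de Almeida, Favier and Mota [2]. The model depends on the constraints only through its core $G=\sum_r\boldsymbol\psi_r\circ\boldsymbol\phi_r\circ\boldsymbol\omega_r$.

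Stegeman and de Almeida [16] began the systematic study of uniqueness in (1.1). Two of their observations are our starting point.

- If the component matrices and the unfoldings $\mathbf G_1,\mathbf G_2,\mathbf G_3$ of the core have full column rank, the alternative solutions are $(\mathbf{AS},\mathbf{BT},\mathbf{CU})$, where $(\mathbf S,\mathbf T,\mathbf U)$ leaves the core invariant [16, (4.2)].
- With or without full column rank, essential uniqueness of all three matrices requires that

$$(\mathbf B\otimes\mathbf C)\mathbf G_1,\qquad(\mathbf C\otimes\mathbf A)\mathbf G_2,\qquad(\mathbf A\otimes\mathbf B)\mathbf G_3\qquad\text{have full column rank}\tag{1.2}$$

[16, Lemma 4.5].

These two observations leave a wide gap. For a core of side $\rho$, the first needs $\rho$ rows per mode, while (1.2) can hold with about $\sqrt\rho$ rows.

Inside this gap, various sufficient conditions are known. Those of [16] concern one component matrix of full column rank. They were improved by Stegeman and Lam [17]; see also Guo, Miron, Brie and Stegeman [12]. For CP there are the theorems of Kruskal [13] and Lovitz and Petrov [14], and generic bounds such as those of Chiantini and Ottaviani [6]. Domanov and De Lathauwer [9] treat rank-$(1,L_r,L_r)$ block terms. Taveira Blomenhofer and Casarotti [4], combined with Massarenti and Mella [15], treat sums of terms of one type. For the cores that they cover, these results can give smaller array sizes than ours. To our knowledge, however, no earlier result describes the solution set for an arbitrary core when all three component matrices lack full column rank.

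We give such a description for generic component matrices. Suppose (1.2) holds with $\sigma$ rows per mode and the core has sides at most $\rho$. We show that from $\sigma+4\sqrt{3\rho\sigma}+4$ rows on, every alternative solution comes from a symmetry of one fixed core. This bound is $o(\rho)$ whenever $\sigma=o(\rho)$, and it is $O(\rho^{3/4})$ when $\sigma=O(\sqrt\rho)$. The fixed core need not be $G$. It is obtained by appending a few slices to $G$, and the corresponding columns of the component matrices are zero.

Several ideas in the proofs have precedents. Treating rows as points of a configuration follows Cruickshank, Mohammadi, Nixon and Tanigawa [8]. Looking for a place where dimension increments stop changing is the stationarity method of Ådlandsvik [1] and of [4]; we append rows where they add terms. Our use of the symmetry of second derivatives is classical in projective differential geometry [11]. The passage from local to global uniqueness by spare rows is in the spirit of the spare term in [15].

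Section 2 contains the definitions. The main theorem is stated in Section 3 and proved in Section 4. Section 5 gives examples, two of which show that the theorem cannot be simplified. Section 6 treats smaller arrays, and Section 7 discusses what remains open.

## 2 Core symmetries and extended cores

We work over the reals. A property holds *generically* if it holds outside a proper algebraic subset.

We regard the core as a trilinear form $G$ on $V_1\times V_2\times V_3$, where $V_i=\mathbb R^{R_i}$. Let $a_i,b_j,c_k$ denote the **rows** of $\mathbf A,\mathbf B,\mathbf C$. Then (1.1) reads $x_{ijk}=G(a_i,b_j,c_k)$.

We call $\theta=(\mathbf A,\mathbf B,\mathbf C)$ a *configuration* of size $n=(n_1,n_2,n_3)=(I,J,K)$, and write $X(\theta)$ for its array. The *fibre* of $\theta$ is the set of all configurations with the same array. Sizes are compared coordinatewise. For a number $k$, the size $n+k$ has $k$ added to each coordinate, while $n+e_i$ has one more row in mode $i$ only.

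A vector $x\in V_1$, used as a row of $\mathbf A$, produces the slice

$$\ell^\theta(x)=\big(G(x,b_j,c_k)\big)_{j,k}.$$

We use the same symbol for the analogous maps on $V_2$ and $V_3$. The matrices of these three *slice maps* are those in (1.2).

**Definition 2.1** *A configuration satisfies the rank condition if its three slice maps are injective. The core satisfies the rank condition at size $n$ if generic configurations of that size do.*

**Definition 2.2** *A symmetry of $G$ is a triple $g$ of invertible linear maps with $G(g_1x,g_2y,g_3z)=G(x,y,z)$. The symmetries form a group $\operatorname{Sym}(G)$, which acts on configurations row by row. The model is unique up to core symmetries at size $n$ if the fibre of a generic $\theta$ of that size is its $\operatorname{Sym}(G)$-orbit.*

The Lie algebra $\mathfrak s(G)$ of this group consists of the triples $h$ of linear maps for which

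$$(h\cdot G)(x,y,z)=G(h_1x,y,z)+G(x,h_2y,z)+G(x,y,h_3z)$$

vanishes identically.

**Definition 2.3** *An extension of $G$ by $(m_1,m_2,m_3)$ slices is a trilinear form $G^+$ on spaces $V_i^+=V_i\oplus\mathbb R^{m_i}$ that restricts to $G$. It satisfies the rank condition at size $n$ if its slice maps are injective on the $V_i^+$ for a generic configuration of size $n$ with rows in the $V_i$.*

Thus $G$ is the leading subarray of $G^+$. Padding $\mathbf A,\mathbf B,\mathbf C$ with zero columns gives a decomposition of the same array with core $G^+$.

Let $\mathcal N(\theta)$ be the null space of the Jacobian of $X$ at $\theta$. Its elements assign a velocity to each row. Let $\nu(n)$ be its generic dimension. Near a generic $\theta$, the fibre is a manifold with tangent space $\mathcal N(\theta)$.

**Lemma 2.4** *Let $\theta$ satisfy the rank condition.*

*(i) An element of $\operatorname{Sym}(G)$ or $\mathfrak s(G)$ is determined by its values on the rows of $\theta$.*

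*(ii) If $\theta'$ is obtained by appending rows to $\theta$, then restriction $\mathcal N(\theta')\to\mathcal N(\theta)$ is injective.*

**Proof.** If $g\theta=\theta$, then $\ell^\theta(gv)=\ell^\theta(v)$ for all $v$, so $g$ is the identity. If $h\in\mathfrak s(G)$ and $h\theta=0$, then $\ell^\theta(hv)=0$, so $h=0$. If a null vector of $\theta'$ vanishes on $\theta$, the velocity $\dot v$ of an appended row satisfies $\ell^\theta(\dot v)=0$. □

We therefore regard $\mathcal N(\theta')$ as a subspace of $\mathcal N(\theta)$. At sizes where the rank condition holds, the *excess*

$$d(n)=\nu(n)-\dim\operatorname{Sym}(G)$$

is nonnegative and nonincreasing in $n$. It is at most $\sum n_iR_i$ and can be computed from two matrix ranks. If $d(n)>0$, the fibre has larger dimension than the orbit, so the model is not unique up to core symmetries.

## 3 Uniqueness results for PARALIND without full column rank

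Our main result is the following.

**Theorem 3.1** *Let $G$ be any core that satisfies the rank condition at size $s$, and put $d=d(s)\le\sum s_iR_i$. There is an extension $G^+$ of $G$ by $m_i\le\sqrt d$ slices in mode $i$ such that the following hold at every size $n\ge s+4\sqrt d+4$.*

*(i) $G^+$ satisfies the rank condition.*

*(ii) For generic $(\mathbf A,\mathbf B,\mathbf C)$, a triple $(\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C})$ yields the same array if and only if*

$$[\bar{\mathbf A}\ \mathbf O]=[\mathbf A\ \mathbf O]\,\mathbf S,\qquad[\bar{\mathbf B}\ \mathbf O]=[\mathbf B\ \mathbf O]\,\mathbf T,\qquad[\bar{\mathbf C}\ \mathbf O]=[\mathbf C\ \mathbf O]\,\mathbf U$$

*for some symmetry $(\mathbf S,\mathbf T,\mathbf U)$ of $G^+$, acting on row vectors.*

*Moreover, either $G^+=G$ or $\dim\operatorname{Sym}(G^+)-\dim\operatorname{Sym}(G)>\sum s_im_i$.*

Part (ii) is global, and it makes no assumption on the alternative solution. The extension does not depend on $n$ or on the component matrices.

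The theorem turns uniqueness into a count of symmetries per appended slice. Call $\dim\operatorname{Sym}(G^+)-\dim\operatorname{Sym}(G)$ the *gain* of an extension.

**Corollary 3.2** *With $s$ and $d$ as in Theorem 3.1, let $b=\lceil4\sqrt d\rceil+4$ and $n\ge s+b$. Consider the extensions of $G$ that satisfy the rank condition at size $n$.*

*(i) If one has gain greater than $\sum n_im_i$, the model is not unique up to core symmetries at size $n$.*

*(ii) If none has gain greater than $\sum(n_i-b)m_i$, it is unique up to core symmetries at size $n$.*

**Proof.** For (i), the requirement that $h\in\mathfrak s(G^+)$ map the rows of $\theta$ into the $V_i$ consists of $\sum n_im_i$ linear equations. Each solution gives a vector $h\theta\in\mathcal N(\theta)$, and this map is injective by Lemma 2.4. Hence $d(n)>0$. For (ii), apply Theorem 3.1 with $n-b$ in place of $s$, noting that $d(n-b)\le d$. Its last statement forces $G^+=G$. □

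The symmetries of $G$ itself can rule out an extension. Let $Q_1$ be the space of all $R_2\times R_3$ matrices modulo the span of the mode-1 slices of $G$, and define $Q_2,Q_3$ likewise. The group $\operatorname{Sym}(G)$ acts on these spaces.

**Corollary 3.3** *In Theorem 3.1, suppose no $Q_i$ has a nonzero invariant subspace of dimension at most $\sqrt d$. Then the model is unique up to core symmetries at every size $n\ge s+4\sqrt d+4$.*

**Proof.** Let $g_0\in\operatorname{Sym}(G)$ and let $\theta$ be generic. By the theorem, $g_0\theta=g\theta$ for some $g\in\operatorname{Sym}(G^+)$. For $v\in V_i$, the vectors $g_0v$ and $gv$ have the same $G^+$-slice with respect to $g\theta$. They are equal by the rank condition, so $g$ extends $g_0$.

It follows that the forms $G^+(\xi,\cdot,\cdot)$ on $V_2\times V_3$, with $\xi\in V_1^+$, make up an invariant space. By the rank condition its dimension is $R_1+m_1$. Its image in $Q_1$ has dimension $m_1\le\sqrt d$, so $m_1=0$. The other modes are treated in the same way. □

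When the model is unique up to core symmetries, the criteria of [16] for full column rank carry over. For instance, their condition (4.8), applied with identity component matrices, shows that $\mathbf S$ is a scaled permutation matrix in every symmetry. A generic $\mathbf A$ is then essentially unique even when $I<R_1$.

## 4 Proof of Theorem 3.1

We work over the complex numbers and return to the reals at the end. We first find a size at which each new row removes a constant number of dimensions from the fibre. At that size, we glue the copies of $G$ belonging to different solutions into one larger core. We then show that this core does not depend on the configuration and that it accounts for all solutions.

### 4.1 Appending rows

For $n\ge s$ put $t_i(n)=\nu(n)-\nu(n+e_i)$. For $v\in V_i$ and $\mu\in\mathcal N(\theta)$ define

$$\varphi^\theta(v)\mu=\partial_\mu\ell^\theta(v)\ \bmod\ \ell^\theta(V_i),$$

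where $\partial_\mu$ differentiates with respect to $\theta$ in the direction $\mu$. This expression is linear in $v$ and in $\mu$. The vector $\mu$ extends to the configuration with $v$ appended exactly when $\varphi^\theta(v)\mu=0$. So $t_i(n)$ is the generic rank of $\varphi^\theta(v)$.

When rows are appended in several modes, the array also acquires entries involving two or three new rows. The next lemma shows that these entries soon impose nothing further. Let $q=\lfloor\sqrt d\rfloor$.

**Lemma 4.1** *Let $n'\ge n\ge s+q$. Let $\theta'$ be generic of size $n'$, with leading part $\theta$ of size $n$. Then*

$$\mathcal N(\theta')=\{\mu\in\mathcal N(\theta):\ \varphi^\theta(v)\mu=0\text{ for every appended row }v\}.\tag{4.1}$$

*Moreover, $t_i(n')\le t_i(n)\le q$.*

**Proof.** Appending a row in mode 1 only restricts the domain of $\varphi^\theta(x)$ for $x\in V_1$. Hence $t_1$ is nonincreasing in $n_1$, and

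$$(n_1-s_1+1)\,t_1(n)\le\nu(s_1,n_2,n_3)-\nu(n_1+1,n_2,n_3)\le d.$$

Since $d<(q+1)^2$, we get $t_1(n)\le q$. The same holds in the other modes and at size $n'$.

Now append a generic $x\in V_1$ to $\theta'$. The derivatives of the entries of the new slice are $n_2'n_3'$ linear forms on $\mathcal N(\theta')\oplus V_1$. Their rank is $R_1+t_1(n')\le R_1+q$. The forms in the leading $s_2\times s_3$ block have rank at least $R_1$, by the rank condition. So all the forms are spanned by this block and at most $q$ others, and therefore by the forms in some $n_2\times n_3$ block.

The generic rank of a block is unchanged by permuting the rows of the configuration. Hence the leading $n_2\times n_3$ block spans. This says that $\mu\in\mathcal N(\theta')$ extends to the row $x$ exactly when $\varphi^\theta(x)\mu=0$. Induction on the appended rows gives (4.1). It also shows that $t_i(n')$ is the rank of a restriction of $\varphi^\theta(v)$, so $t_i(n')\le t_i(n)$. □

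**Lemma 4.2** *There is a size $n^*$ with $s+q\le n^*\le s+4\sqrt d+3$ such that each $t_i$ is constant on the sizes between $n^*$ and $n^*+3$.*

**Proof.** Let $n^{(k)}=s+q+3k$ and $\tau_k=\sum_it_i(n^{(k)})$. By Lemma 4.1, the sequence $\tau_k$ is nonincreasing and $\nu(n^{(k-1)})-\nu(n^{(k)})\ge3\tau_k$. Let $u$ be the first index with $\tau_u=\tau_{u+1}$. Then $\tau_k\ge u-k$ for $k\le u$. Summing gives $3u(u-1)/2\le d$, so $u\le1+\sqrt d$. Take $n^*=n^{(u)}$ and use the monotonicity of each $t_i$. □

Put $m_i=t_i(n^*)\le\sqrt d$. Let $n$ be $n^*$ or one of the sizes $n^*+e_j$. Take a generic $\theta$ of size $n$ and generic rows $x,x'\in V_1$, $y,y'\in V_2$, $z,z'\in V_3$. Since $\nu(n)-\nu(n+2)=2\sum m_i$, formula (4.1) gives

$$\operatorname{rank}\big(\varphi^\theta(x),\varphi^\theta(x'),\varphi^\theta(y),\varphi^\theta(y'),\varphi^\theta(z),\varphi^\theta(z')\big)=2(m_1+m_2+m_3).\tag{4.2}$$

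Each of the six maps has rank $m_i$ for its mode $i$. So they are independent: each keeps its full image on the common kernel of the other five.

### 4.2 Construction of the extended core

**Lemma 4.3** *Let $\theta$ be generic of size $n^*$ or $n^*+e_j$, and let $F$ be a small connected neighbourhood of $\theta$ in its fibre. Let $V_i^\theta$ be the span of the spaces $\ell^{\theta'}(V_i)$ with $\theta'\in F$. Then $\dim V_i^\theta=R_i+m_i$, and there is a unique trilinear form $G^\theta$ on these spaces such that*

$$G^\theta\big(\ell^{\theta'}x,\ell^{\theta'}y,\ell^{\theta'}z\big)=G(x,y,z)\qquad\text{for all }\theta'\in F\text{ and all }x,y,z.\tag{4.3}$$

*The spaces and the form are unchanged if $F$ is shrunk or $\theta$ is replaced by another point of $F$.*

**Proof.** We take $F$ so small that all its points have the generic properties above.

*Step 1: the first derivatives.* Let $x\in V_1$ be generic, so that $\varphi^\theta(x)$ has maximal rank. Then $\varphi^\theta(x')$ maps the kernel of $\varphi^\theta(x)$ into the image of $\varphi^\theta(x)$. Otherwise $\varphi^\theta(x+\varepsilon x')$ would have larger rank for small $\varepsilon\neq0$, as in Flanders [10].

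By (4.2), for generic $x'$ this kernel is mapped onto the whole image of $\varphi^\theta(x')$. Hence all the maps $\varphi^\theta(x')$ take values in one space of dimension $m_1$. Consequently,

$$W(\theta)=\ell^\theta(V_1)+\{\partial_\mu\ell^\theta(x):\mu\in\mathcal N(\theta)\}$$

has dimension $R_1+m_1$ and contains $\partial_\mu\ell^\theta(x')$ for all $\mu$ and $x'$. These spaces form a holomorphic vector bundle over $F$.

*Step 2: $W$ is constant on $F$.* Use local coordinates on $F$, and regard tangent vectors as constant vector fields. Let $\mu\in\ker\varphi^\theta(x)$, so that $\partial_\mu\ell^\theta(x)=\ell^\theta(\tilde x)$ for some $\tilde x$. The section

$$\theta'\mapsto\partial_\mu\ell^{\theta'}(x)-\ell^{\theta'}(\tilde x)$$

of $W$ vanishes at $\theta$. Its derivative there in any direction $\mu'$ thus lies in $W(\theta)$. Since $\partial_{\mu'}\ell^\theta(\tilde x)\in W(\theta)$, we obtain

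$$\partial_\mu\partial_{\mu'}\ell^\theta(x)=\partial_{\mu'}\partial_\mu\ell^\theta(x)\in W(\theta).$$

So $\partial_\mu$ takes a spanning set of sections of $W$ into $W(\theta)$. In other words, the derivative of $W$, as a map into a Grassmannian, vanishes on $\ker\varphi^\theta(x)$. It also vanishes on $\ker\varphi^\theta(x')$, and these two kernels span $\mathcal N(\theta)$ by (4.2).

This argument applies at every point of $F$. So $W$ is constant, and $V_1^\theta\subseteq W(\theta)$. The reverse inclusion holds because a fixed subspace containing all $\ell^{\theta'}(x)$ contains their derivatives. The other modes are treated in the same way.

*Step 3: the form.* Define

$$p:F\times V_1\times V_2\times V_3\to V_1^\theta\times V_2^\theta\times V_3^\theta,\qquad p(\theta',x,y,z)=\big(\ell^{\theta'}x,\ell^{\theta'}y,\ell^{\theta'}z\big).$$

By (4.2), $p$ is a submersion near $(\theta,x,y,z)$ for generic $x,y,z$. In particular its image contains an open set, so at most one trilinear form satisfies (4.3).

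A tangent vector to a fibre of $p$ preserves the three new slices to first order. By (4.1) and the rank condition, it is a null vector of the configuration with $x,y,z$ appended. It therefore also preserves the corner entry $G(x,y,z)$. So locally $G(x,y,z)=\gamma(p(\theta',x,y,z))$ for a holomorphic function $\gamma$.

Fix a point $(\xi,\eta,\zeta)$ in the domain of $\gamma$. For any $(\theta',x,y,z)$ in the local fibre of $p$ over it, and any $u\in V_1$,

$$\gamma\big(\xi+\varepsilon\,\ell^{\theta'}u,\eta,\zeta\big)=G(x+\varepsilon u,y,z).\tag{4.4}$$

The right side is affine in $\varepsilon$. Hence the Hessian of $\gamma$ in its first argument, viewed as a quadratic form, vanishes at $\ell^{\theta'}u$. By (4.2) with $x'=u$, these vectors fill an open subset of $V_1^\theta$ as $u$ and the point of the fibre vary. So the Hessian is zero.

Taking $u=x$ in (4.4) shows that $\gamma$ is also homogeneous of degree one in its first argument. The same statements hold for the other arguments. Thus $\gamma$ is the restriction of a trilinear form $G^\theta$, and (4.3) follows by analytic continuation. The last assertion of the lemma follows from the dimensions and from uniqueness. □

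The maps $\ell^\theta$ make $G^\theta$ an extension of $G$. We call two extensions *isomorphic* if linear isomorphisms that are the identity on the $V_i$ carry one to the other.

**Lemma 4.4** *There are a real extension $G^+$ by $(m_1,m_2,m_3)$ slices and a nonempty Zariski open set $\mathcal U$ of configurations of size $n^*$ with the following property. For $\theta\in\mathcal U$, the slice maps $\lambda^\theta$ of $G^+$ are isomorphisms $V_i^+\to V_i^\theta$ that carry $G^+$ to $G^\theta$.*

**Proof.** Let $\tilde\theta$ be a generic $\theta$ with one generic row $v$ appended. Deleting the entries that involve $v$ gives linear maps $\pi_i:V_i^{\tilde\theta}\to V_i^\theta$.

By (4.2), the maps $\varphi^\theta(x),\varphi^\theta(y),\varphi^\theta(z)$ keep their images on $\mathcal N(\tilde\theta)=\ker\varphi^\theta(v)$. So each $\pi_i$ is onto, and hence bijective, since the dimensions agree. The pullback of $G^\theta$ under these maps satisfies (4.3) for $\tilde\theta$, so it equals $G^{\tilde\theta}$. Thus $G^{\tilde\theta}$ and $G^\theta$ are isomorphic extensions.

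Permuting rows also gives an isomorphic extension. For a generic pair $(\theta,\theta^*)$, we can therefore pass from $\theta$ to $\theta^*$ one row at a time, each time appending the new row and deleting the old one. This shows $G^\theta\cong G^{\theta^*}$.

Fix a real $\theta^*$ for which this holds for generic $\theta$, and let $G^+=G^{\theta^*}$. Complex conjugation preserves the fibre near $\theta^*$. By the uniqueness in Lemma 4.3, $G^+$ is real.

It remains to identify the isomorphism. For $\xi\in V_1^\theta$ we claim that

$$G^\theta\big(\xi,\ell^\theta b_j,\ell^\theta c_k\big)=\xi_{jk}.$$

The slices $\ell^\theta b_j$ and $\ell^\theta c_k$ are slices of $X(\theta)$, so they are the same for all $\theta'\in F$. The claim thus follows from (4.3) when $\xi=\ell^{\theta'}x$, and such vectors span. Hence an isomorphism of extensions $G^+\to G^\theta$ sends each vector of $V_1^+$ to its slice, and likewise in the other modes. □

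In particular, $G^+$ satisfies the rank condition at all sizes $n\ge n^*$. This proves (i).

### 4.3 The symmetries of the extended core

Write $H=\operatorname{Sym}(G^+)$.

**Lemma 4.5** $\dim H=\nu(n^*)+\sum n_i^*m_i$.

**Proof.** Let $\theta\in\mathcal U$ and let $\theta'$ be a nearby point of its fibre. Since $G^{\theta'}=G^\theta$, the triple $g=(\lambda^{\theta'})^{-1}\lambda^\theta$ belongs to $H$. Corresponding rows of $\theta$ and $\theta'$ have the same slices, so $g\theta=\theta'$. Differentiating with respect to $\theta'$ shows that every null vector is $h\theta$ for some $h\in\mathfrak s(G^+)$. With Lemma 2.4 this gives

$$\mathcal N(\theta)\cong\{h\in\mathfrak s(G^+):\ hv\in V_i\text{ for every row }v\text{ of }\theta\text{ in mode }i\}.$$

For any $v\in V_i$, the derivative of $\ell^\theta(v)$ along $h\theta$ is $-\lambda^\theta(hv)$. For generic $v$, the map $\varphi^\theta(v)$ has rank $m_i$. So the requirement $hv\in V_i$ imposes $m_i$ independent conditions, even after the requirements of a generic configuration of size $n^*$ have been imposed. It then does so after fewer rows as well. Imposing the rows of $\theta$ one by one proves the formula. □

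If some $m_i$ is positive, then $\nu(n^*)>\nu(n^*+e_i)\ge\dim\operatorname{Sym}(G)$. Lemma 4.5 then gives the last statement of Theorem 3.1.

By the theorem on fibre dimensions, every irreducible component of a generic fibre at size $n^*$ has dimension $\nu(n^*)$. Each component also meets $\mathcal U$, because the complement of $\mathcal U$ has generic fibres of smaller dimension. Call a fibre with these two properties *regular*.

An *embedding* is a triple $\kappa$ of linear maps $V_i\to V_i^+$ with $G^+(\kappa x,\kappa y,\kappa z)=G(x,y,z)$. Its maps are injective, because $G$ satisfies the rank condition.

**Lemma 4.6** *Let $\theta_0\in\mathcal U$ have a regular fibre. Every embedding $\kappa$ whose image contains the rows of $\theta_0$ is the restriction of an element of $H$.*

**Proof.** Let $Y$ be the set of $g\in H$ for which the rows of $g\theta_0$ lie in the image of $\kappa$. It contains the identity and is defined by $\sum n_i^*m_i$ equations. By Lemma 4.5, $\dim Y\ge\nu(n^*)$.

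The map $g\mapsto\kappa^{-1}g\theta_0$ sends $Y$ into the fibre of $\theta_0$, and it is injective by Lemma 2.4. Its image thus contains a dense open subset of a component of that fibre. In particular, it contains a neighbourhood $F$, within the fibre, of some $\theta_1\in\mathcal U$.

For $\theta'=\kappa^{-1}g\theta_0\in F$, the embedding $g^{-1}\kappa$ takes $\theta'$ to $\theta_0$. Hence

$$\ell^{\theta'}=\lambda^{\theta_0}g^{-1}\kappa.\tag{4.5}$$

It follows that $V_i^{\theta_1}\subseteq V_i^{\theta_0}$, with equality by dimension. It also follows that $G^{\theta_0}$ satisfies (4.3) on $F$. Therefore $G^{\theta_1}=G^{\theta_0}$, and $(\lambda^{\theta_0})^{-1}\lambda^{\theta_1}\in H$.

By (4.5) at $\theta'=\theta_1$, this symmetry restricts to $g^{-1}\kappa$ for the corresponding $g$. Composing it with $g$ gives a symmetry that restricts to $\kappa$. □

### 4.4 All alternative solutions

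We now prove (ii). The "if" part is immediate.

Let $\Theta$ be generic of size $n\ge n^*+1$, and let $\theta$ be its leading part of size $n^*$. The fibre of $\theta$ is regular. In each of its finitely many components $Z$, choose a point $\theta_Z\in\mathcal U$. These choices depend on $\theta$ only.

Let $\bar\Theta$ be any configuration with $X(\bar\Theta)=X(\Theta)$. Its leading part $\bar\theta$ lies in some $Z$. The inclusions $\ell^{\theta'}(V_i)\subseteq V_i^{\theta_Z}$ and the identity (4.3) for $G^{\theta_Z}$ are algebraic conditions on $\theta'$. They hold near $\theta_Z$, and hence on all of $Z$. So

$$\bar\kappa=(\lambda^{\theta_Z})^{-1}\ell^{\bar\theta}$$

is an embedding, and $\bar\kappa\bar\theta=\theta_Z$.

If $v$ and $\bar v$ are corresponding rows of $\Theta$ and $\bar\Theta$, then $\ell^\theta(v)=\ell^{\bar\theta}(\bar v)$, since both are the same part of the array. Let $x,y,z$ be rows of $\Theta$ outside $\theta$, one in each mode. They are generic for given $\theta$, and there are only finitely many $Z$. The fact that $\ell^\theta(x)\in V_1^{\theta_Z}$ therefore forces $\ell^\theta(V_1)\subseteq V_1^{\theta_Z}$, and likewise in the other modes.

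Hence $\kappa=(\lambda^{\theta_Z})^{-1}\ell^\theta$ is defined, and $\kappa\Theta=\bar\kappa\bar\Theta$. The corner entry of the array gives

$$G(x,y,z)=G(\bar x,\bar y,\bar z)=G^+(\kappa x,\kappa y,\kappa z).$$

Since $\kappa$ depends only on $\theta$ and $Z$, the genericity of $x,y,z$ shows that $\kappa$ is an embedding.

The images of $\kappa$ and $\bar\kappa$ both contain the rows of $\theta_Z$. By Lemma 4.6 they extend to elements $g,\bar g\in H$, and $\bar\Theta=\bar g^{-1}g\,\Theta$.

The set of $\Theta$ for which this conclusion fails is constructible. For generic $\theta$, it confines the remaining rows to a proper algebraic subset. It therefore lies in a proper algebraic subset of all configurations, and so do its real points.

Finally, suppose $\Theta$ and $\bar\Theta$ are real. The symmetry taking one to the other is unique by Lemma 2.4. It equals its complex conjugate and is thus real. Since $n^*+1\le s+4\sqrt d+4$, the proof is complete. □

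## 5 Examples

The first example shows that the extension is needed. Let $R\ge4$ and

$$\boldsymbol\Psi=[\,\mathbf I_{R-1}\mid-\mathbf 1\,],\qquad\boldsymbol\Phi=\boldsymbol\Omega=\mathbf I_R.$$

This is CP with first-mode loading vectors that sum to zero. By Kruskal's theorem [13], the CP decomposition of the core is essentially unique. So a symmetry near the identity only rescales its vectors. The $\boldsymbol\psi_r$ must receive a common factor, and hence $\dim\operatorname{Sym}(G)=R+1$.

The mode-1 slices of $G$ span the diagonal matrices of trace zero. Appending one diagonal slice of nonzero trace gives, after a change of basis, the CP core, which has $2R$ independent scalings. This extension has $m=(1,0,0)$ and gain at least $R-1$.

Both cores satisfy the rank condition with $\sigma=\lceil\sqrt R\rceil$ rows per mode. To check any one of the three conditions, split the terms into at most $\sigma$ groups of at most $\sigma$ terms. In one of the two modes involved, the generic loading vectors of each group are independent. In the other, which we take to be unconstrained, give each group its own unit vector.

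The argument for Corollary 3.2(i) now gives $d(I,J,K)\ge R-1-I$ whenever $I,J,K\ge\sigma$. Thus (1.2) holds from about $\sqrt R$ rows on, but solutions not explained by $\operatorname{Sym}(G)$ persist until $\mathbf A$ has full column rank.

The second example concerns the number of further rows in Theorem 3.1.

**Proposition 5.1** *For every $k\ge3$ there is a PARALIND model that satisfies the rank condition at $s=(k+1,k,k)$, has $\sum s_iR_i\le3k^3$, and has the following property. If $k+1\le N<\lfloor\sqrt k\rfloor\lfloor k/2\rfloor$, then no extension satisfies (i) and (ii) of Theorem 3.1 at all sizes $n\ge(N,N,N)$.*

**Proof.** Let $\boldsymbol\Phi=\boldsymbol\Omega=\mathbf I_{k^2}$, and let $\boldsymbol\Psi$ have the columns $\mathbf e_f+l\,\mathbf e_0$ for $f,l=1,\dots,k$. So there are $k$ groups of loading vectors with a common baseline. With $\boldsymbol\Lambda=\operatorname{diag}(1,\dots,k)$ and $y_f,z_f\in\mathbb R^k$,

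$$G(x,y,z)=\sum_{f=1}^ky_f^T(x_f\mathbf I+x_0\boldsymbol\Lambda)z_f.$$

We have $\sum s_iR_i=(k+1)^2+2k^3\le3k^3$.

Partition $\mathbf B$ and $\mathbf C$ into blocks $\mathbf B_f,\mathbf C_f$ of $k$ columns. The rank condition holds in mode 2 for $\mathbf A=\mathbf I$ and $\mathbf C_f=\mathbf I$, and similarly in mode 3. For mode 1, take $\mathbf B_f=\mathbf I$ and $\mathbf C_f^T=\mathbf P^f$, where $\mathbf P$ is the cyclic shift. The slice map is then $\sum x_f\mathbf P^f+x_0\boldsymbol\Lambda\mathbf 1\mathbf 1^T$. It is injective because $\boldsymbol\Lambda\mathbf 1\mathbf 1^T$ is not circulant.

Consider the triples $h$ that act by $x\mapsto0$, $y_f\mapsto\mathbf H_f^Ty_f$ and $z_f\mapsto-\mathbf H_fz_f$. Then

$$h\cdot G=x_0\,E(y,z),\qquad E(y,z)=\sum_fy_f^T(\mathbf H_f\boldsymbol\Lambda-\boldsymbol\Lambda\mathbf H_f)z_f.$$

The $k$ commutators are arbitrary matrices with zero diagonal.

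On $N+1$ generic rows in modes 2 and 3, the values of $E$ can form any $(N+1)\times(N+1)$ matrix. It suffices to see this for one choice of rows. Cut the matrix into at most $k$ blocks with sides at most $\lfloor k/2\rfloor$. Give $\mathbf B_f$ and $\mathbf C_f$ unit and zero columns that copy the upper right corner of the $f$th commutator to the $f$th block.

Take a generic $\theta$ of size $(N,N,N)$ and generic further rows $y,z$. Choose $E$ to vanish on all pairs of these rows except $(y,z)$, where it is nonzero. Then $h$ gives a null vector when $y$ alone is appended, and also when $z$ alone is appended. It does not give one when both are appended.

Suppose an extension satisfied (i) and (ii). By (i), the symmetry in (ii) is the unique solution of linear equations and varies smoothly along a generic fibre. Each of the two null vectors would therefore come from an element of $\mathfrak s(G^+)$. These two elements agree on $\theta$, so they are equal by Lemma 2.4. The common element agrees with $h$ on $\theta$, $y$ and $z$. So $h$ would give a null vector with both rows appended, a contradiction. □

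Hence the term $4\sqrt d$ in Theorem 3.1 cannot be replaced by a term of smaller order.

The third example is the CONFAC model

$$\underline{\mathbf X}=\sum_{p,q,r=1}^k\mathbf a_{pq}\circ\mathbf b_{qr}\circ\mathbf c_{rp},\qquad k\ge2,$$

also known as the three-way tensor ring. Each component matrix has $k^2$ columns, and $G(x,y,z)=\operatorname{tr}(xyz)$ on $k\times k$ matrices. The products $\mathbf E_{j1}\mathbf E_{1l}$ of matrix units span all matrices. So the rank condition holds at $(k,k,k)$, and $d\le3k^3$.

The core has the symmetries $(x,y,z)\mapsto(PxQ^{-1},QyW^{-1},WzP^{-1})$. Under them, the bilinear forms in $(y,z)$ are the tensor product of two $k$-dimensional irreducible spaces, for $P$ and $Q$, with the $k\times k$ matrices under conjugation by $W$. The slices correspond to the identity matrix in the last factor.

Thus $Q_1$ is irreducible of dimension $k^2(k^2-1)>\sqrt d$, and the same holds for $Q_2$ and $Q_3$. By Corollary 3.3, the model is unique up to core symmetries when

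$$I,J,K\ge k+7k^{3/2}+4.$$

For large $k$ this is far below the range $I,J,K\ge k^2$ in which Bernardi, De Lazzari and Gesmundo [3] prove that their dimension bound is attained.

## 6 A uniqueness condition for smaller arrays

The first two examples show two ways in which a transformation can change the core without changing the array. The change may be a multiple of a fixed bilinear form, and then $N$ linear conditions hide it from an $N\times N\times N$ array. Or it may be a multiple of a fixed linear form, and then $N^2$ conditions hide it. We now show that, up to a logarithmic factor in $N$, these two mechanisms account for every failure of uniqueness.

In this section sizes are cubic and are denoted by a single number. We assume that the rank condition holds at size $s$.

**Definition 6.1** *An $N$-obstruction is a linear space $\mathfrak h$ of triples of linear maps with the following properties.*

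*(a) For generic $\theta$ of size $s$, no nonzero element of $\mathfrak h$ agrees on $\theta$ with an element of $\mathfrak s(G)$.*

*(b) There are $w$ linear forms, each on one mode, and $m$ bilinear forms, each on two modes, such that every $h\cdot G$ with $h\in\mathfrak h$ is a sum of products of these forms with multilinear forms on the remaining modes.*

*(c) $\dim\mathfrak h>wN^2+mN$.*

**Theorem 6.2** *Let $G$ be any core satisfying the rank condition at the cubic size $s$, let $d=d(s)$, and let $N\ge s$.*

*(i) If an $N$-obstruction exists, the model is not unique up to core symmetries at size $N$.*

*(ii) If none exists, it is unique up to core symmetries at every size of at least $s+N\lceil21\ln(d+1)\rceil+4$.*

**Proof.** See the Appendix. □

The rank condition gives $R_i\le s^2$, so $d\le3s^3$. The sizes in (i) and (ii) therefore differ by a factor $O(\log(s+1))$.

## 7 Discussion

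For component matrices of full column rank, [16] reduces PARALIND uniqueness to the symmetries of the core. Theorem 3.1 shows that a reduction of this kind survives for generic matrices with far fewer rows, provided that the rank condition holds with the stated margin. The core may have to be extended, and Corollary 3.2 locates the size at which extensions stop mattering to within $O(\sqrt d+1)$ rows. One symmetry acts on all three component matrices. The theorem therefore also gives the joint description of their indeterminacies that [16, Section 10] asks for, in this generic setting.

The results do not certify a particular numerical solution. Also, the bound in Theorem 3.1 is optimal in order over all cores, but not for each core. For a given model one can compute $d(s)$ at a larger $s$ and apply the theorem there.

Two questions remain open. One is whether the logarithm in Theorem 6.2 can be removed. The other is whether all indeterminacies are symmetries of some extension already at a constant multiple of $s$. By Proposition 5.1, such an extension would sometimes have to violate the rank condition.

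## Appendix: proof of Theorem 6.2

**Part (i).** Let $\theta$ be generic of size $N$. By (b), the arrays obtained by evaluating $h\cdot G$ on $\theta$ lie in a space of dimension at most $wN^2+mN$. By (c), some nonzero $h\in\mathfrak h$ gives the zero array, which means $h\theta\in\mathcal N(\theta)$. By (a), this null vector does not come from $\mathfrak s(G)$. Hence $d(N)>0$.

**Part (ii).** We show that for every $M\ge s$,

$$d(M+N)\le\tfrac{20}{21}\,d(M).\tag{A.1}$$

After $\lceil21\ln(d+1)\rceil$ such steps the excess is zero. Theorem 3.1, applied at that size, then finishes the proof.

Let $\theta$ be generic of size $M$, and choose left inverses $\pi_i$ of its slice maps. For $\mu\in\mathcal N(\theta)$ define a triple $h(\mu)$ by

$$h_i(\mu)v=-\pi_i\,\partial_\mu\ell^\theta(v).$$

If $v$ is a row of $\theta$, or of a larger configuration to which $\mu$ extends, then $\ell^\theta(\dot v)+\partial_\mu\ell^\theta(v)=0$. So its velocity is $h_i(\mu)v$.

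Let $\mathfrak h$ be the image under $\mu\mapsto h(\mu)$ of a complement of $\mathfrak s(G)\theta$ in $\mathcal N(\theta)$. It has dimension $d(M)$. By Lemma 2.4, evaluation on the leading part of $\theta$ of size $s$ is injective on $\mathfrak h\oplus\mathfrak s(G)$. Injectivity is an open condition, so $\mathfrak h$ and all its subspaces satisfy (a).

Let $\theta^*$ be a further generic configuration of size $N$, with rows $a_i,b_j,c_k$. Each cell $(i,j,k)$ defines a linear functional $h\mapsto(h\cdot G)(a_i,b_j,c_k)$ on $\mathfrak h$. Let $\mathcal B$ be a set of cells whose functionals form a basis of their span, and put $r=|\mathcal B|$. All the functionals vanish at $h(\mu)$ when $\mu$ extends to the union of $\theta$ and $\theta^*$. Therefore

$$r\le d(M)-d(M+N).$$

So (A.1) follows if we show that $d(M)\le21r$. If $7r\ge N^3$, this holds because $d(M)\le3s^3\le3N^3$.

Suppose then that $7r<N^3$. For a cell, let $w$ be the total of the numbers of cells of $\mathcal B$ on the three lines through it. Let $m$ be the corresponding total for the three slices through it. Let $\epsilon$ be 1 if the cell lies in $\mathcal B$, and 0 otherwise. The average of $\epsilon N^3+wN^2+mN$ over all cells is $7r$. Hence some cell $(i,j,k)\notin\mathcal B$ has $wN^2+mN\le7r$.

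For all $E=h\cdot G$ with $h\in\mathfrak h$, and all configurations near $\theta^*$, we have

$$E(a_i,b_j,c_k)=\sum_{\beta\in\mathcal B}\alpha_\beta\,E(a_{\beta_1},b_{\beta_2},c_{\beta_3}).$$

The coefficients $\alpha_\beta$ are rational functions of the configuration and do not depend on $E$. We differentiate this relation once in each of $a_i,b_j,c_k$, in directions $x,y,z$. A similar device is used by Cohen and Moshkovitz [7].

The left side becomes $E(x,y,z)$. Restrict to the subspace $\mathfrak h_0\subseteq\mathfrak h$, of dimension $d(M)-r$, on which $E$ vanishes at $\theta^*$. On the right side, classify the terms by the number of derivatives that fall on the factor $E$.

- If none does, the term vanishes.
- If one does, then $\beta$ lies in a slice through $(i,j,k)$. The term is a multiple of a fixed bilinear form, namely a second derivative of $\alpha_\beta$.
- If two do, then $\beta$ lies on a line through $(i,j,k)$. The term is a multiple of a fixed linear form, namely a first derivative of $\alpha_\beta$.
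- All three cannot, because $(i,j,k)\notin\mathcal B$.

So $\mathfrak h_0$ satisfies (a) and (b) with these values of $w$ and $m$. Since it is not an $N$-obstruction, $d(M)-r\le7r$. This proves (A.1). □
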